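# Linear Models Are Optimal in High Dimensions Exactly When the Data Have No Near Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahraee-Ardakan et al. (2022) showed that a linear ridge estimator is asymptotically Bayes optimal for a nonlinear Gaussian process teacher, when the sample size is proportional to the dimension and the features are independent with $5+\varepsilon$ moments. We find the exact range of this theorem. For any data distribution with bounded second moment matrix and stable norms, it holds if and only if a test point is nearly orthogonal to every training point. For normalized i.i.d. features this means that the features obey the central limit theorem, whereas the matrix approximation behind the original proof requires exactly a weak third moment. Beyond this boundary, for symmetric i.i.d. features of any law, kernel methods learn additive models, additive models are Bayes optimal, and we compute the limiting Bayes risk.

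## 1 Introduction

Since El Karoui (2010), kernel matrices have been known to look linear when the number of samples $n$ is proportional to the dimension $p$. Sahraee-Ardakan, Emami, Pandit, Rangan and Fletcher (2022), cited below as [SEPRF], drew a strong statistical conclusion: if the responses come from a Gaussian process, no estimator improves on linear ridge regression. They assume $x=\Sigma^{1/2}z$, where $z$ has i.i.d. entries with $5+\varepsilon$ moments. They suggest that one must give up independent features to see a benefit from nonlinearity.

We ask which property of the data is responsible. We keep their class of kernels,
$$K(x,x')=g\big(\|x\|^2/p,\ \langle x,x'\rangle/p,\ \|x'\|^2/p\big),$$
and drop both independence and higher moments.

**Proportional limit without independence:**

- **B1.** (Data) The test input $x_0$ and the training inputs $x_1,\dots,x_n$ are i.i.d. in $\mathbb R^p$, with $\|\mathbb E\,xx^{\mathsf T}\|\le C_0$.
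- **B2.** (Scaling) $n/p\to\alpha\in(0,\infty)$.
- **B3.** (Kernel) The function $g$ is fixed and continuous, and $K$ is positive semidefinite in every dimension. By Schoenberg (1942),
$$h(t):=g(1,t,1)=\sum_{k\ge0}a_kt^k,\qquad a_k\ge0,\qquad \sum_k a_k<\infty .$$
We assume that $r(t):=\sum_{k\ge2}a_kt^k$ is not identically zero, and put $H=h(1)-a_0$.
- **B4.** (Stable norms) $\frac1n\sum_{i=1}^n\big(\big|\|x_i\|^2/p-1\big|+|K(x_i,x_i)-h(1)|\big)\to0$ in probability.

We call the data *normalized* if $x=\sqrt p\,\omega$ with $\|\omega\|=1$. In that case B4 is automatic. Our answer is:

> *Ridge regression is Bayes optimal if and only if the test point has no near neighbor.*

### 1.1 Summary of Contributions

1. We prove this criterion for every distribution and kernel satisfying B1–B4. For normalized, centrally symmetric data and $a_2>0$, we also find the excess risk of the best linear estimator up to constants.
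2. For normalized i.i.d. features, the criterion is membership in the domain of attraction of the normal law. For symmetric laws, the operator norm approximation of the kernel matrix holds if and only if $s^3\,\mathbb P(|z_1|>s)\to0$. So that method cannot reach the true boundary.
3. For symmetric i.i.d. features of any law, we show that kernel methods learn additive models and that these are optimal. The limiting Bayes risk is given by a one-dimensional Gaussian process problem.

Independence is therefore neither necessary nor sufficient for linear models to be optimal. With independent Cauchy features and the quadratic kernel used in [SEPRF], the kernel estimator recovers half of the nonlinear variance as $\alpha\to\infty$.

### 1.2 Prior work

The closest result is Theorem 4.1 of [SEPRF]. Cui et al. (2023) conjectured, and Camilli et al. (2025) proved, an analogue for deep networks of proportional width with Gaussian inputs. Ghorbani et al. (2021), Donhauser et al. (2021) and Misiakiewicz and Saeed (2024) give polynomial approximation barriers and risk formulas under concentration assumptions. Do and Vu (2013) and Bordenave (2013) extend El Karoui's spectral limit to rougher kernels and to some dependent data. These works give sufficient conditions. Our conditions are also necessary, and we solve the regime where they fail.

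For the *linear* kernel, normalized heavy-tailed data give sample correlation matrices. Their spectra were studied by Heiny and Yao (2022) and Dörnemann and Heiny (2022). The weak third moment appears in Li et al. (2024) as the condition for Gaussian fluctuations of their linear spectral statistics.

Several of our tools are borrowed. The leave-one-out formulas are classical (Rasmussen and Williams, 2006). Tree recursions were used for heavy-tailed matrices by Bordenave et al. (2011), and for Gaussian processes on random graphs by Urry and Sollich (2013). Solving a sparse linear model on a tree and passing to a dense one by a Lindeberg exchange follows Montanari and Tse (2006) and Korada and Montanari (2011).

## 2 Near Neighbors Decide Optimality

Let $y_i=f^*(x_i)+\xi_i$, where $f^*$ is a centered Gaussian process with covariance $K$ and the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$. The risk of a predictor is
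$$\mathcal E(\hat f)=\mathbb E\big[(y_0-\hat f(x_0))^2\mid x_0,(x_i,y_i)_{i=1}^n\big].$$
We compare two models.

1. The posterior mean $\hat f_{\rm opt}$, which is kernel ridge regression with ridge $\sigma^2$.
2. The linear model $\hat f_{\rm lin}(x)=w^{\mathsf T}x+b$ that minimizes
$$\frac1{\sigma^2+r(1)}\sum_{i=1}^n(y_i-w^{\mathsf T}x_i-b)^2+\frac{b^2}{a_0}+\frac{p\|w\|^2}{a_1}.$$

A zero denominator forces the corresponding parameter to vanish. The second model is that of [SEPRF], up to $o(1)$ changes in the constants, which do not affect the proof of Theorem 2.1. Write $\mathcal E_{\rm opt}$ and $\mathcal E_{\rm lin}$ for the two risks.

**Theorem 2.1.** *Under B1–B4, $\mathcal E_{\rm lin}-\mathcal E_{\rm opt}\to0$ in probability if and only if*
$$\max_{1\le i\le n}|\langle x_0,x_i\rangle|/p\to0\quad\text{in probability.}\tag{1}$$

*Proof.* See Appendix B. ∎

The next result measures the gap and covers all linear estimators.

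**Theorem 2.2.** *Assume B1–B3 with normalized data, and let $J=p\,\mathbb E\langle\omega_0,\omega_1\rangle^4$. Then (1) is equivalent to $J\to0$, and*
$$\mathbb E(\mathcal E_{\rm lin}-\mathcal E_{\rm opt})\le CJ .$$
*Suppose also that $x$ and $-x$ have the same law and that $a_2>0$. Then for large $p$, every affine predictor $\ell$, with coefficients depending arbitrarily on the training data, satisfies*
$$\mathbb E(\mathcal E(\ell)-\mathcal E_{\rm opt})\ge cJ .$$
*The constants $c,C>0$ depend only on $h,\sigma,\alpha,C_0$.*

*Proof.* See Appendix B.4. ∎

**Remark 1.** The lower bound for all affine predictors needs some hypothesis such as symmetry. If $\omega$ is uniform on the standard basis, then (1) fails, but every function on the support is linear.

## 3 Sharp Tail Conditions for Independent Features

Let $z\in\mathbb R^p$ have i.i.d. entries with a fixed nondegenerate law. The law is in the *domain of attraction of the normal law* (DAN) if its partial sums, suitably centered and scaled, converge to a Gaussian.

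**Theorem 3.1.** *Assume B2 and B3.*

*(a) Let $x=\Sigma^{1/2}z$, with $\mathbb Ez_1=0$, $\mathbb Ez_1^2=1$, $\|\Sigma\|=O(1)$ and $\operatorname{tr}\Sigma/p\to1$. If $g(s,s,s)\le C(1+s)$, then $\mathcal E_{\rm lin}-\mathcal E_{\rm opt}\to0$ in probability.*

*(b) Make no moment assumption. Let $\bar z$ be the average of the entries, let $\Sigma$ have bounded condition number, and put*
$$\nu=\frac{z-\bar z\mathbf 1}{\|z-\bar z\mathbf 1\|},\qquad x=\sqrt p\,\frac{\Sigma^{1/2}\nu}{\|\Sigma^{1/2}\nu\|}.$$
*Then $\mathcal E_{\rm lin}-\mathcal E_{\rm opt}\to0$ in probability if and only if the law is in DAN.*

If all entries of $z$ coincide, take $\nu$ uniform on the unit sphere of $\mathbf 1^\perp$. Likewise, $z/\|z\|$ below is a uniform unit vector when $z=0$.

**Theorem 3.2.** *Assume B2 and B3. Let the law of $z_1$ be symmetric and $x=\sqrt p\,z/\|z\|$. The kernel matrix $\mathbf K$ and design matrix $X$ satisfy*
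$$\big\|\mathbf K-r(1)I-(a_0+a_2/p)\mathbf 1\mathbf 1^{\mathsf T}-a_1XX^{\mathsf T}/p\big\|\to0\quad\text{in probability}$$
*if and only if $s^3\,\mathbb P(|z_1|>s)\to0$ as $s\to\infty$.*

*Proof.* Both theorems are proved in Appendix C. ∎

**Remark 2.** In the setting of Theorem 3.2, suppose $a_2>0$ and $\mathbb P(|z_1|>s)\asymp s^{-\gamma}$ with $\gamma>2$. Theorem 2.2 and formulas (8) and (9) below show that the best linear estimator has excess risk of order $p^{-\min(1,\gamma-2)}$. Lighter tails do not improve on $1/p$.

## 4 Optimality of Additive Models

Call normalized data *coordinate-symmetric* if the law of $\omega$ is invariant under permutations and sign changes of the coordinates. This implies B1. It includes $\omega=z/\|z\|$ for every symmetric i.i.d. law, even one that depends on $p$.

Let $s_1\ge s_2\ge\cdots$ be the ordered values of $\omega_j^2$, padded with zeros, and set
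$$\Delta(s)=\sigma^2+\sum_{k\ge2}a_k\Big(1-\sum_{l\ge1}s_l^k\Big)\ge\sigma^2 .$$
Write $\Delta_i$ for its value at sample $i$. Let $\mathcal H$ be the RKHS of $K$, and let $\mathcal H_1$ be the RKHS of $h(uu')-a_0$ on $[-1,1]$. The additive model $\hat f_{\rm add}=b+\sum_jf_j(\omega_j)$ minimizes
$$\sum_{i=1}^n\frac1{\Delta_i}\Big(y_i-b-\sum_jf_j(\omega_{ij})\Big)^2+\frac{b^2}{a_0}+\sum_j\|f_j\|_{\mathcal H_1}^2 .$$

**Theorem 4.1.** *Assume B2, B3 and coordinate-symmetric data.*

*(a) $\mathbb E(\mathcal E(\hat f_{\rm add})-\mathcal E_{\rm opt})\to0$.*

*(b) For each fixed $C$, every $f$ with $\|f\|_{\mathcal H}^2\le Cn$ is within $o(1)$ of an additive function in $L^2$ of the input law, uniformly in $f$.*

*Proof.* See Appendix D. ∎

**Remark 3.** Part (b) applies to arbitrary responses with $\|y\|^2=O(n)$. It covers kernel ridge regression with fixed ridge $\lambda>0$, and every iterate of monotone gradient descent started at zero, since all of these satisfy $\lambda\|f\|_{\mathcal H}^2\le\|y\|^2$.

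We now compute the risk. Nonincreasing nonnegative sequences with sum at most one form a compact space under uniform convergence (Kingman, 1978). So, along subsequences, the law $\pi_p$ of $s$ converges to some $\pi$. Put $s_0=1-\sum_{l\ge1}s_l$, the mass carried by vanishingly small coordinates.

Let $\psi(u)=(\sqrt{a_k}\,u^{k-1})_{k\ge1}\in\ell^2$. For a finite measure $\Lambda$ on $[-1,1]$, define
$$v_\Lambda(u)=\Big\langle\psi(u),\Big(I+\int\psi\otimes\psi\,d\Lambda\Big)^{-1}\psi(u)\Big\rangle .$$
This is the posterior variance of a one-dimensional Gaussian process observed with precision measure $\Lambda$.

Given a law $\mu$ for $\Lambda$, draw independently $s\sim\pi$, fair signs in $u_l=\pm\sqrt{s_l}$, and $\Lambda_1,\Lambda_2,\ldots\sim\mu$. Set
$$V=\Delta(s)+s_0\,\mathbb E_\mu v_\Lambda(0)+\sum_{l\ge1}s_l\,v_{\Lambda_l}(u_l),\qquad V_l=V-s_l\,v_{\Lambda_l}(u_l).\tag{2}$$
Let $(U_i,W_i)$ be a Poisson process with intensity $\alpha\,\mathbb E\sum_{l\ge1:\,s_l>0}\delta_{(u_l,V_l)}$. Define $\mathcal T\mu$ as the law of
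$$\Lambda'=\alpha\,\mathbb E[s_0/V]\,\delta_0+\sum_i\frac{U_i^2}{W_i}\,\delta_{U_i}.\tag{3}$$

**Theorem 4.2.** *Assume B2, B3, coordinate-symmetric data and $\pi_p\to\pi$. The map $\mathcal T$ has a unique fixed point. With $\mathcal R(\pi,\alpha)=\mathbb EV$ evaluated there,*
$$\mathbb E\,\mathcal E_{\rm opt}\to\mathcal R(\pi,\alpha),\qquad \lim_{\alpha\to\infty}\mathcal R(\pi,\alpha)=\mathbb E_\pi\Delta(s).$$

*Proof.* See Appendix E. ∎

## 5 Sketch of Proofs

### 5.1 From predictors to matrices

A Gaussian predictor is a rescaled column of an inverse covariance matrix. By exchangeability, two predictors that agree at the test point agree on most columns. The two covariance matrices then agree on average up to a diagonal factor, and their common diagonal forces that factor to be the identity. Their difference has entries $r(\langle\omega_i,\omega_j\rangle)$. Under B1, it is negligible exactly when near neighbors are rare.

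### 5.2 From kernels to trees

Two coordinate-symmetric samples share one large coordinate with probability $O(1/p)$, and two large coordinates with probability $O(1/p^2)$. With $n\asymp p$, only the first event matters, so interactions between coordinates act as noise. We then replace the small coordinates of each sample by finitely many equal ones. The resulting model is locally a tree, on which (2) and (3) are the exact rules for Gaussian conditioning.

## 6 Examples

### 6.1 Light tails

If $s_0=1$ almost surely, then $\Lambda=(\alpha/V)\delta_0$ and
$$V=\sigma^2+r(1)+\frac{a_1V}{V+\alpha a_1}.$$
This is the usual equation for Bayesian ridge regression, with the whole nonlinear variance added to the noise. It is the regime of [SEPRF].

### 6.2 Stable tails

Let $\omega=z/\|z\|$, with $z_1$ symmetric and $\mathbb P(|z_1|>s)\sim cs^{-\gamma}$ for some $0<\gamma<2$. Then $\pi$ is the Poisson–Dirichlet law with parameters $(\gamma/2,0)$, for which
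$$\mathbb E\sum_ls_l^k=\prod_{j=1}^{k-1}\Big(1-\frac\gamma{2j}\Big)$$
(LePage et al., 1981; Pitman and Yor, 1997).

Take $h(t)=(t+c)^2$, the kernel of Section 6.3 of [SEPRF]. Theorem 4.2 gives
$$\lim_{\alpha\to\infty}\mathcal R(\pi,\alpha)=\sigma^2+\gamma/2 .$$
Every affine predictor has expected risk at least $\sigma^2+1-1/p$, because the centered quadratic part of $f^*$ is orthogonal to affine functions. So the kernel estimator learns a fraction $1-\gamma/2$ of the nonlinear variance. By Theorem 2.2 and (8), it has a strictly positive advantage at every $\alpha>0$.

### 6.3 Counterexample: more than proportionally many samples

Condition (1) is no longer sufficient once $n/p\to\infty$, however slowly. Assume $n\le p^2$ and $a_2>0$. Put $d=\lfloor\sqrt{n/p}\rfloor$ and $m=\lfloor p/d\rfloor$. Choose one of $m$ orthogonal $d$-dimensional subspaces uniformly, and draw $\omega$ uniformly from its unit sphere. Then B1 holds. So does (1), because
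$$n\,\mathbb P(|\langle\omega_0,\omega_1\rangle|>\varepsilon)\le 2(n/m)e^{-d\varepsilon^2/2}\to0 .$$

Let $\Pi$ be the projection onto functions that are spherical harmonics of degree two on each subspace. It annihilates affine functions, has rank at most $pd=o(n)$, and satisfies $\mathbb E\|\Pi f^*\|^2\ge a_2(1-1/d)$.

The estimator $n^{-1}\sum_iy_i\Pi(\cdot,\omega_i)$ recovers $\Pi f^*$ with mean squared error at most $(h(1)+\sigma^2)pd/n\to0$. The posterior mean $\Pi\hat f_{\rm opt}$ does at least as well. Hence every affine predictor has excess risk at least $\mathbb E\|\Pi\hat f_{\rm opt}\|^2\ge a_2-o(1)$.

## 7 Conclusions

Under B1–B4, the optimality theorem of [SEPRF] extends to all data without near neighbors, and to no other data. For symmetric independent features, the restriction that holds for every law is additivity, and linearity is the special case in which the central limit theorem applies.

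Our optimality results concern a Gaussian process teacher. The exact risk formula also uses coordinate symmetry, and its anisotropic version remains open.

# Appendix

## A Preliminaries

Put $N=n+1$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a symmetric kernel $Q$, let $T_Q$ be its integral operator. The *Schur test* gives $\|T_Q\|\le\sup_\omega\mathbb E_{\omega'}|Q(\omega,\omega')|$.

### A.1 Leave-one-out formulas

For an $N\times N$ matrix $A\succeq\sigma^2I$, put
$$d_i^A=1/(A^{-1})_{ii},\qquad D_A=\operatorname{diag}(d_i^A),\qquad U_A=A^{-1}D_A .$$
The $i$th column $u_i^A$ of $U_A$ minimizes $u^{\mathsf T}Au$ among vectors whose $i$th entry is one. The minimum is $d_i^A\in[\sigma^2,A_{ii}]$.

From now on $A=[K(x_i,x_j)]_{0\le i,j\le n}+\sigma^2I$ and $y=(y_0,\dots,y_n)$. Then $y_0-\hat f_{\rm opt}(x_0)=\langle u_0^A,y\rangle$ and $\mathcal E_{\rm opt}=d_0^A$.

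The linear and additive models are each a conditional mean computed under another covariance $B\succeq\sigma^2I$. The excess risk of such a model is $\langle u_0^B-u_0^A,y\rangle^2$. Given the inputs, this is $\Gamma_0$ times a squared standard Gaussian, where
$$\Gamma_i=(u_i^B-u_i^A)^{\mathsf T}A(u_i^B-u_i^A)=(u_i^B)^{\mathsf T}Au_i^B-(u_i^A)^{\mathsf T}Au_i^A .\tag{4}$$
The $\Gamma_i$ are exchangeable. So the excess risk tends to zero in probability if and only if $\sum_i\min(\Gamma_i,1)=o_P(N)$.

**Lemma A.1.** *If the data are normalized and $A,B$ have the same diagonal, then $\mathbb E\Gamma_0\le Cn\,\mathbb E(A_{01}-B_{01})^2$.*

*Proof.* Both $Au_i^A$ and $Bu_i^B$ are multiples of $e_i$, which is orthogonal to $u_i^B-u_i^A$. Hence
$$\Gamma_i=(u_i^B-u_i^A)^{\mathsf T}(A-B)u_i^B\le\sigma^{-1}\Gamma_i^{1/2}\|(A-B)u_i^B\| .$$
So $\sum_i\Gamma_i\le\sigma^{-2}\|U_B\|^2\|A-B\|_F^2$, and $\|U_B\|\le(h(1)+\sigma^2)/\sigma^2$. ∎

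### A.2 Null matrices

For random $N\times N$ matrices $Z$, let $F_Z(s)$ be the expected fraction of singular values above $s$. Call $Z$ *null* if $F_Z(s)\to0$ for every $s>0$. Call it *tight* if $\lim_{s\to\infty}\limsup_NF_Z(s)=0$.

Both $F_{Y+Z}(s+s')$ and $F_{YZ}(ss')$ are at most $F_Y(s)+F_Z(s')$. We use the following facts.

- Sums of null matrices are null, sums of tight matrices are tight, and a product of a null and a tight matrix is null.
- A matrix is null if its rank, nuclear norm or squared Frobenius norm is $o_P(N)$.
- If $\mathbb E\|Z\|_F^2=O(N)$, then $Z$ is tight. If it is also null, then $\mathbb E\|Z\|_*=o(N)$, by uniform integrability of the singular values.

## B Proofs of Theorems 2.1 and 2.2

### B.1 Reduction to directions

Call $x_i$ *regular* if $\|x_i\|^2/p\in[1/2,2]$. Put $\omega_i=x_i/\|x_i\|$ for regular inputs, and let $\omega_i$ be an independent uniform unit vector otherwise. Write $t_{ij}=\langle\omega_i,\omega_j\rangle$ and $t=t_{01}$. By B1,
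$$\|\mathbb E\,\omega\omega^{\mathsf T}\|\le C/p,\qquad \mathbb E[t^2\mid\omega_0]\le C/p .\tag{5}$$
By B4, $\|x_0\|^2/p\to1$ in probability.

**Lemma B.1.** *Condition (1) is equivalent to each of the following:*

*(i) $n\,\mathbb P(|t|>\varepsilon)\to0$ for all $\varepsilon>0$;*

*(ii) $p\,\mathbb Et^4\to0$;*

*(iii) $n\,\mathbb P(t>\varepsilon)\to0$ for all $\varepsilon>0$.*

*Proof.* Sum $\langle x_0,x_i\rangle^2/p^2+t_{0i}^2$ over the irregular training inputs. Given the training inputs, this sum has mean at most $Cp^{-1}\sum_{\rm irreg}(1+\|x_i\|^2/p)$, which is $o_P(1)$ by B4. So (1) is equivalent to $\max_i|t_{0i}|\to0$ in probability.

Put $\lambda_\varepsilon=n\,\mathbb P(|t|>\varepsilon\mid\omega_0)$. The maximum exceeds $\varepsilon$ with probability $\mathbb E[1-(1-\lambda_\varepsilon/n)^n]$. Since $\lambda_\varepsilon\le C/\varepsilon^2$ by (5), this vanishes exactly when $\mathbb E\lambda_\varepsilon\to0$, which is (i).

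Statements (i) and (ii) are equivalent because
$$\varepsilon^4\,\mathbb P(|t|>\varepsilon)\le\mathbb Et^4\le C\varepsilon^2/p+\mathbb P(|t|>\varepsilon).$$
Finally, $\mathbb Et^5=\|\mathbb E\,\omega^{\otimes5}\|^2\ge0$. Therefore
$$\mathbb E|t|^5\le2\,\mathbb Et_+^5\le C\varepsilon^3/p+2\,\mathbb P(t>\varepsilon),$$
so (iii) implies (i). The converse is immediate. ∎

For the linear model, $B=(\sigma^2+r(1))I+a_0\mathbf 1\mathbf 1^{\mathsf T}+a_1[\langle x_i,x_j\rangle/p]$. Define
$$A^\circ=[h(t_{ij})-a_0]+\sigma^2I,\qquad B^\circ=a_1[t_{ij}]+(\sigma^2+r(1))I .$$
Both have constant diagonal $\sigma^2+H$. By (5), both have expected squared Frobenius norm $O(N)$. Their difference $R=A^\circ-B^\circ$ has off-diagonal entries $r(t_{ij})$. We claim that
$$\|A-A^\circ-a_0\mathbf 1\mathbf 1^{\mathsf T}\|_*+\|B-B^\circ-a_0\mathbf 1\mathbf 1^{\mathsf T}\|_*=o_P(N).\tag{6}$$

Gram matrices satisfy
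$$\|YY^*-ZZ^*\|_*\le(\|Y\|_F+\|Z\|_F)\|Y-Z\|_F .$$
Apply this to the feature vectors of $x_i$ and of $\sqrt p\,\omega_i$. For a regular input with $s=\|x_i\|^2/p$, their squared distance is $g(s,s,s)-2g(s,\sqrt s,1)+g(1,1,1)$. This is bounded and vanishes as $s\to1$. For an irregular input it is at most $2K(x_i,x_i)+2h(1)$. By B4 the squared distances sum to $o_P(N)$, and the squared norms sum to $O_P(N)$. The same argument applies to the linear kernel, which proves (6).

In particular, $A-A^\circ$ and $B-B^\circ$ are null, and $A,B$ are tight.

### B.2 Sufficiency

Assume (1). Since $|r(t)|\le r(1)t^2$, Lemma B.1 gives $\mathbb E\|R\|_F^2=o(N)$. With (6), this yields $\|A-B\|_*=o_P(N)$. By (4) and the minimality of $u_i^B$,
$$\Gamma_i\le(u_i^B)^{\mathsf T}(A-B)u_i^B-(u_i^A)^{\mathsf T}(A-B)u_i^A .$$
All but $o_P(N)$ indices satisfy $A_{ii},B_{ii}\le C$. The corresponding columns of $U_A$, and of $U_B$, form matrices of norm at most $C/\sigma^2$. So the sum of $\Gamma_i$ over these indices is $O(\|A-B\|_*)=o_P(N)$, as required.

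### B.3 Necessity

Assume $\sum_i\min(\Gamma_i,1)=o_P(N)$, and recall that $\Gamma_i\ge\sigma^2\|u_i^B-u_i^A\|^2$. There are $o_P(N)$ columns of $U_B-U_A$ with norm above one, and the others have total squared norm $o_P(N)$. Hence $U_B-U_A$ is null, and so is
$$A(U_B-U_A)D_B^{-1}B=A-D_AD_B^{-1}B .$$

We have $d_i^A/d_i^B\le A_{ii}/\sigma^2$. Changing $o_P(N)$ entries therefore turns $D_AD_B^{-1}$ into a uniformly bounded diagonal matrix $D$. Then $A^\circ-DB^\circ$ is null and has expected squared Frobenius norm $O(N)$. So its expected nuclear norm is $o(N)$.

Its diagonal entries are $(\sigma^2+H)(1-D_{ii})$, and the nuclear norm bounds the sum of their absolute values. Thus $I-D$ is null. It follows that
$$R=(A^\circ-DB^\circ)-(I-D)B^\circ$$
is null, and hence $\mathbb E\|R\|_*=o(N)$.

Fix $\varepsilon\in(0,1)$, and join $i\ne j$ when $t_{ij}>\varepsilon$. Given $\omega_i$, the degree $k_i$ is binomial with mean at most $C/\varepsilon^2$. So $\mathbb Ek_i^2\le C_\varepsilon$. Delete all edges at vertices of degree above $L$. The remaining adjacency matrix $G$ has norm at most $L$, and
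$$r(\varepsilon)\sum_i(k_i-2k_i^2/L)\le\operatorname{tr}(GR)\le L\|R\|_* .$$
Since $r(\varepsilon)>0$, we get $\limsup\mathbb Ek_0\le2C_\varepsilon/L$ for every $L$. This is Lemma B.1(iii), and Theorem 2.1 follows. ∎

### B.4 Proof of Theorem 2.2

The equivalence is Lemma B.1. The upper bound is Lemma A.1 with $|r(t)|\le r(1)t^2$.

For the lower bound, put $S=\mathbb E\,\omega\omega^{\mathsf T}$ and
$$Q(\omega,\omega')=\langle\omega\omega^{\mathsf T}-S,\ \omega'\omega'^{\mathsf T}-S\rangle_F,\qquad W=\sum_{i=1}^ny_i\,Q(\omega_0,\omega_i).$$
As a function of $\omega_0$, $W$ is even and has mean zero. So it is orthogonal to every affine predictor $\ell$. We may assume that $\ell$ has finite risk. Then
$$\mathbb E[W(\hat f_{\rm opt}-\ell)(x_0)]=\mathbb E[Wy_0]=n\,\mathbb E[Qh(t)]\ge na_2\,\mathbb EQ^2 .$$
Here $\mathbb E[Qt^k]\ge0$ because both kernels are positive semidefinite, and $\mathbb E[Qt^2]=\mathbb EQ^2$ by centering.

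By (5) and the Schur test, $\|T_{h-a_0}\|\le a_1\|S\|+\|T_r\|\le C/p$. The constant $a_0$ does not contribute to the off-diagonal terms of $\mathbb EW^2$, so
$$\mathbb EW^2\le n(h(1)+\sigma^2)\,\mathbb EQ^2+n^2\|T_{h-a_0}\|\,\mathbb EQ^2\le Cn\,\mathbb EQ^2 .$$
By Cauchy–Schwarz, the expected excess risk is at least $cn\,\mathbb EQ^2$.

It remains to compare $Q$ with $t^2$. We have $|Q-t^2|\le C/p$. Also, $T_Q$ has rank at most $p^2$ and trace $1-\operatorname{tr}S^2\to1$, so $\mathbb EQ^2\ge c/p^2$. Together these give $\mathbb Et^4\le C\,\mathbb EQ^2$. ∎

## C Proofs of Theorems 3.1 and 3.2

We use the theorem of O'Brien (1980): for a nondegenerate i.i.d. law, $\|z\|_\infty/\|z\|\to0$ in probability if and only if the law is in DAN. We also use the classical fact that laws in DAN have all moments of order below two.

### C.1 Proof of Theorem 3.1

(a) Write $z=z'+z''$, where each part has centered i.i.d. entries, those of $z'$ are bounded, and those of $z''$ have variance at most $\delta$. The variable $\|\Sigma^{1/2}z'\|^2/p$ has variance $O_\delta(1/p)$, and $\mathbb E\|\Sigma^{1/2}z''\|^2/p\le C\delta$. Letting $\delta\to0$ shows that $\|x\|^2/p\to1$ in $L^1$. The growth condition then gives B4.

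For $\|b\|^2\le Cp$, the fourth moment of $\langle b,z'\rangle$ and the second moment of $\langle b,z''\rangle$ give
$$\mathbb P(|\langle b,z\rangle|>\varepsilon p)\le C_\delta\,\varepsilon^{-4}p^{-2}+C\delta\,\varepsilon^{-2}p^{-1}.$$
Take $b=\Sigma^{1/2}x_0$, apply a union bound, and let $\delta\to0$. This gives (1).

(b) Scale so that $I\preceq\Sigma\preceq LI$. The vector $\nu$ is exchangeable with zero sum. So $\mathbb E\nu\nu^{\mathsf T}\preceq I/(p-1)$, and B1 holds. With $q=\mathbb E\|\nu\|_4^4$, we claim that
$$q^2/L^4\le J\le C(q+1/p).\tag{7}$$

For the lower bound, let $Z=\sum_j(\Sigma^{-1/2}e_j)^{\otimes4}$. Then $\|Z\|^2\le p$ and $\langle Z,\mathbb E\,\omega^{\otimes4}\rangle\ge q/L^2$. Now use $\mathbb Et^4=\|\mathbb E\,\omega^{\otimes4}\|^2$ and Cauchy–Schwarz.

For the upper bound, expand $\mathbb E\langle b,\nu\rangle^4$ according to which indices coincide. We may assume $\sum_jb_j=0$. Each sum of a monomial in $b$ over distinct indices is a polynomial in the power sums of $b$, hence is $O(\|b\|^4)$. The same observation for $\nu$, with exchangeability, shows that its fourth-order moments with at least two distinct indices are $O(p^{-2})$. Also $\mathbb E\nu_1^4=q/p$. Take $b=\Sigma\nu'$ for an independent copy $\nu'$ to obtain (7).

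Thus (1) holds exactly when $q\to0$, that is, when $\|\nu\|_\infty\to0$ in probability. For finite variance, both this and DAN hold. For infinite variance, $\|z\|^2/p\to\infty$, and for every $M$,
$$\frac{\sqrt p\,|\bar z|}{\|z\|}\le\frac{M\sqrt p}{\|z\|}+\Big(\frac{\#\{j:|z_j|>M\}}p\Big)^{1/2}.$$
So $\nu-z/\|z\|$ tends to zero in norm, in probability, and O'Brien's theorem applies. ∎

### C.2 Proof of Theorem 3.2

For coordinate-symmetric data, write
$$w_j=\omega_{0j}\omega_{1j},\qquad \zeta=\sum_jw_j^2\le1,\qquad \chi_k=t^k-\sum_jw_j^k,\qquad q=\mathbb E\|\omega\|_4^4 .$$
Direct expansion gives
$$J=q^2+\frac{3(1-q)^2}{p-1},\qquad \mathbb E[\zeta\mid\omega_0]=\frac1p,\qquad \operatorname{Var}\zeta=\frac{(q-1/p)^2}{p-1}.\tag{8}$$

Put $S_p=\sum_{j=2}^pz_j^2$. Suppose the variance is finite, and scale it to one. Then $S_p\le2p$ with probability at least $1/2$, and $S_p<p/2$ with exponentially small probability. Inserting this into $p\,\mathbb E[z_1^4/(z_1^2+S_p)^2]$ gives
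$$q\asymp p^{-1}\,\mathbb E\min(z_1^4,p^2).\tag{9}$$

*Sufficiency.* The tail condition implies finite variance and, by (9), $q=o(p^{-1/2})$. So $\operatorname{Var}\zeta=o(p^{-2})$, and
$$\mathbb E\zeta^3\le4p^{-3}+4\operatorname{Var}\zeta=o(p^{-2}).$$
By Khintchine's inequality, $\mathbb Et^6$ and $\mathbb E\chi_2^4$ are $O(\mathbb E\zeta^3)$.

The error matrix has diagonal entries $-a_2/p$. Its off-diagonal entries have the form
$$a_2\chi_2+a_2(\zeta-1/p)+O(|t|^3).$$
The last two terms vanish in Frobenius norm.

Let $Z$ be the zero-diagonal matrix with kernel $\chi_2$. The operator $T_{\chi_2}$ has orthogonal eigenfunctions $\omega_l\omega_m$, $l<m$, with eigenvalues at most $\binom p2^{-1}$. Also $\mathbb E[\chi_2^2\mid\omega_0]\le\binom p2^{-1}$. Sorting closed walks by whether they visit four, three or two indices gives
$$\mathbb E\operatorname{tr}Z^4\le n^4\binom p2^{-3}+2n^3\binom p2^{-2}+n^2\,\mathbb E\chi_2^4\to0 .$$

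*Necessity.* The operator norm bounds every entry. So $\mathbb P(\max_{i\ne j}t_{ij}>\varepsilon)\to0$ for each $\varepsilon>0$. Treat one training input as the test point. By symmetry, Lemma B.1 and (8), we get $q\to0$. So the law is in DAN.

Let $P_p=\mathbb P(\|\omega\|_\infty^2>3/4)$. Two samples with such a coordinate, in the same position and with the same sign, have $t_{ij}>1/2$. Position and sign are uniform over $2p$ choices. The birthday problem therefore forces $nP_p=o(\sqrt p)$.

If $b_p$ is a median of $S_p$, then $P_p\ge\frac p2\,\mathbb P(z_1^2>3b_p)$. Hence
$$\mathbb P(z_1^2>3b_p)=o(p^{-3/2}).\tag{10}$$
Since $\mathbb ES_p^{4/5}\le p\,\mathbb E|z_1|^{8/5}$, we have $b_p=O(p^{5/4})$. Then (10) gives $\mathbb P(z_1^2>s)=o(s^{-6/5})$, so the variance is finite. Thus $b_p=O(p)$, and (10) gives the claimed tail condition. ∎

## D Proof of Theorem 4.1

In the notation of Appendix C.2,
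$$K=K_{\rm add}+\sum_{k\ge2}a_k\chi_k,\qquad K_{\rm add}=a_0+\sum_j(h(w_j)-a_0).$$
Each $\chi_k$ is a sum of monomials in $w$ with positive coefficients, so it is a positive semidefinite kernel. Since $|\chi_k|\le t^2+\zeta\le2$, we have
$$\mathbb E\chi_k^2\le4/p,\qquad \|T_{\chi_k}\|\le2/p .\tag{11}$$

Every monomial of $\chi_k$ or $\chi_k^2$ involves at least two distinct indices. Averaging over signs leaves only monomials with even exponents. Since $\zeta\le1$, both sign averages lie between $0$ and $C_k\sum_{l\ne m}w_l^2w_m^2$. Moreover,
$$\mathbb E\Big[\sum_{l\ne m}w_l^2w_m^2\ \Big|\ \omega_0\Big]\le\frac1{p(p-1)}.\tag{12}$$

(a) By (12), $\mathbb E\chi_k^2=O_k(p^{-2})$. With (11), Minkowski's inequality and dominated convergence give
$$n\,\mathbb E(K-K_{\rm add})^2\to0 .\tag{13}$$
The additive model is the conditional mean under $B=[K_{\rm add}(x_i,x_j)]+\operatorname{diag}(\Delta_i)$. This matrix has the same diagonal as $A$, so Lemma A.1 applies.

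(b) Fix $k<p$. The operator $T_{\chi_k}$ splits into blocks indexed by the set $I$ of coordinates in which a function is odd. Only $|I|\le k$ occurs.

A block with $I\ne\emptyset$ has at least $p$ unitarily equivalent copies. Its norm is therefore at most $(\mathbb E\chi_k^2/p)^{1/2}=O_k(p^{-3/2})$. The kernel of the block $I=\emptyset$ is the sign average of $\chi_k$. Its norm is $O_k(p^{-2})$ by (12) and the Schur test.

With (11), we obtain $p\,\|T_{K-K_{\rm add}}\|\to0$. Since $K$ is a sum of two positive semidefinite kernels, any $f\in\mathcal H$ splits into an additive function and a function of norm at most $\|f\|_{\mathcal H}$ in the RKHS of $K-K_{\rm add}$. The squared $L^2$ norm of the latter is at most $\|T_{K-K_{\rm add}}\|\,\|f\|_{\mathcal H}^2=o(1)$. ∎

## E Proof of Theorem 4.2

The definitions give
$$\|\psi(u)\|^2\le H,\qquad \|\psi(u)-\psi(0)\|\le\sqrt H\,|u|,\qquad \sigma^2\le V_l\le V\le\sigma^2+H .$$

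**Step 1: contraction.** Call two laws $\kappa$-*close* if they have a coupling with $\kappa^{-1}\Lambda\le\tilde\Lambda\le\kappa\Lambda$. Then $v_\Lambda$ and $v_{\tilde\Lambda}$ are within a factor $\kappa$ of each other.

Use the same $s$ and signs in (2) for both laws. Because $\Delta(s)\ge\sigma^2$, the two values of $V$, and of each $V_l$, are within a factor
$$1+\rho(\kappa-1),\qquad \rho=\frac H{\sigma^2+H}<1 .$$
Build the two measures (3) from one Poisson process of triples $(U,W,\tilde W)$. This shows that the images under $\mathcal T$ are $(1+\rho(\kappa-1))$-close.

The images of any two laws are $(1+H/\sigma^2)$-close. So after $d$ iterations, any two laws are $(1+C\rho^d)$-close, uniformly in $\pi$ and $\alpha$.

**Step 2: continuity and the fixed point.** For continuous $\varphi\ge0$,
$$-\log\mathbb Ee^{-\int\varphi\,d\Lambda'}=\alpha\,\mathbb E\Big[\frac{s_0\varphi(0)}V+\sum_{l\ge1}\big(1-e^{-s_l\varphi(u_l)/V_l}\big)\Big].\tag{14}$$
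Move the masses $s_l$ with $l>L$ into $s_0$. Each of them is at most $1/L$, and $|v_\Lambda(u)-v_\Lambda(0)|\le2H|u|$. The variance bound for independent summands shows that $V$ changes by $O(L^{-1/2})$ in $L^1$. The $V_l$ with $l\le L$ change by the same amount. For $l>L$, the summand in (14) equals $s_l(\varphi(0)/V+o_L(1))$, uniformly.

Thus (14) and $\mathbb EV$ are uniform limits of their truncated versions. These are expectations of bounded continuous functions of $(s_l,u_l,\Lambda_l)_{1\le l\le L}$ and $\mathbb E_\mu v_\Lambda(0)$. Hence $\mathcal T\mu$ and $\mathbb EV$ are weakly continuous in $(\pi,\alpha,\mu)$.

Let $\mu_0$ be the law of the zero measure. The iterates $\mathcal T^d\mu_0$ are tight, since their mean total mass is at most $\alpha/\sigma^2$. Their Laplace functionals are Cauchy by Step 1. Their limit is a fixed point by continuity, and it is unique by Step 1. Finally, $\mathcal R$ is a uniform limit of continuous functions, hence continuous.

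**Step 3: reduction to a sparse model.** Take $B$ from Appendix D and put $B_0=B-a_0\mathbf 1\mathbf 1^{\mathsf T}$. Then
$$\|A^{-1}-B_0^{-1}\|_*\le\sigma^{-4}\sqrt N\,\|A-B\|_F+\sigma^{-2}.$$
By (13), the right side has mean $o(N)$. The diagonal entries of both inverses are at least $1/(h(1)+\sigma^2)$. By exchangeability,
$$\mathbb E\,\mathcal E_{\rm opt}=\mathcal V_p+o(1),\qquad \mathcal V_p:=\mathbb E\,d_0^{B_0}.$$

The number $\mathcal V_p$ is the Bayes risk in the model
$$y_i=\sum_j\omega_{ij}\langle\psi(\omega_{ij}),\theta_j\rangle+\mathcal N(0,\Delta_i),\tag{15}$$
where the $\theta_j$ are independent standard Gaussian sequences. Put $\Phi_i=(\omega_{ij}\psi(\omega_{ij}))_{j\le p}$. Then
$$\mathcal V_p=\mathbb E\big[\Delta_0+\langle\Phi_0,G\Phi_0\rangle\big],\qquad G=\Big(I+\sum_{i=1}^n\Phi_i\otimes\Phi_i/\Delta_i\Big)^{-1}.$$

Fix $m$ and let $p>2m$. Define $\tilde\omega$ by keeping the $m$ entries of $\omega$ largest in absolute value, with ties broken at random. Spread the remaining squared norm equally over $m$ other random positions, with random signs. The result is still coordinate-symmetric. We claim that for every fixed self-adjoint $Z$ with $\|Z\|\le1$,
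$$|\Delta-\tilde\Delta|\le H/m,\qquad \mathbb E\big|\langle\Phi,Z\Phi\rangle-\langle\tilde\Phi,Z\tilde\Phi\rangle\big|\le Cm^{-1/2}.\tag{16}$$

Condition on the kept entries, their positions, and the multiset of all absolute values. Let $\eta$ be the remaining part of either vector. It is uniformly signed and permuted over $p-m$ positions, and $\|\eta\|_\infty^2\le1/m$. This gives the first bound in (16).

Up to an error of norm $\sqrt{H/m}$, the feature vector is its kept part plus $\eta\otimes\psi(0)$. The quadratic form becomes a constant plus $\langle b,\eta\rangle+\eta^{\mathsf T}Z'\eta$, with $\|b\|,\|Z'\|\le C$. The linear term and the off-diagonal quadratic terms have mean zero and variance $O(1/p)$. The diagonal term has variance $O(\|\eta\|_4^4)=O(1/m)$. Its mean is $\|\eta\|^2\operatorname{tr}Z'/(p-m)$, which is the same for both vectors. This proves (16).

Replacing the test point by its sparse version thus changes $\mathcal V_p$ by $O(m^{-1/2})$. Let $M=\mathbb E\,\tilde\Phi_0\otimes\tilde\Phi_0$. Its norm is that of the integral operator with kernel $a_1t+\sum_jr(w_j)$. So $\|M\|\le H/p$, by (8) and the Schur test on the second term.

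Now replace the training points one at a time. Let $G_i$ be $G$ with sample $i$ omitted. By the Sherman–Morrison formula,
$$\operatorname{tr}(MG)=\operatorname{tr}(MG_i)-\frac{\langle\Phi_i,G_iMG_i\Phi_i\rangle}{\Delta_i+\langle\Phi_i,G_i\Phi_i\rangle}.$$
The operator $G_i$ is independent of sample $i$ and has norm at most one. By (16), each replacement costs $O(m^{-1/2}/p)$. The total change in $\mathcal V_p$ is $O(m^{-1/2})$.

**Step 4: the sparse model.** Let $\tilde\pi_p$ be the law of the ordered squared entries of $\tilde\omega$. Join each sample to its at most $2m$ nonzero coordinates. A given nonzero entry of a sample lands on a given coordinate with probability $1/p$.

Explore $d$ generations of samples from the test point, with $d$ fixed. The explored size is bounded in probability, so the probability of a cycle tends to zero. By the Poisson approximation of the binomial, the neighborhood is within $o(1)$ in total variation of a Poisson tree. In this tree, samples with masses $s$ attach to a coordinate through their $l$th nonzero entry at rate $(n/p)\,\tilde\pi_p(ds)$.

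On a tree, different branches of (15) are independent. Conditioning on the descendants of coordinate $j$ gives $\theta_j$ the covariance
$$\Big(I+\int\psi\otimes\psi\,d\Lambda_j\Big)^{-1},\qquad \Lambda_j=\sum_{i\text{ child of }j}\frac{\tilde\omega_{ij}^2}{W_i}\,\delta_{\tilde\omega_{ij}} .$$
Here $W_i$ is $\tilde\Delta_i$ plus the conditional variances of the other summands of $y_i$. This is exactly (2) and (3) with $s_0=0$.

Discarding all samples outside the neighborhood gives an upper bound on the posterior variance. On the tree, its mean is $\mathbb EV$ evaluated at $\mathcal T^d\mu_0$. Revealing $\theta_j$ at the outermost coordinates gives a lower bound, and makes the outside samples irrelevant.

The two recursions start from different values of $W_i$ in the last generation, all in $[\sigma^2,\sigma^2+H]$. By the estimate of Step 1, the two bounds differ by $O(\rho^d)$. Letting $p\to\infty$ and then $d\to\infty$, we get
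$$\mathcal V_p=\mathcal R(\tilde\pi_p,n/p)+O(m^{-1/2})+o(1).$$
The ordered masses of $\omega$ and $\tilde\omega$ differ by at most $1/m$ in the supremum norm. By Step 2 and compactness, $\mathcal R$ is uniformly continuous for $n/p$ near $\alpha$. Letting $m\to\infty$ proves $\mathbb E\,\mathcal E_{\rm opt}\to\mathcal R(\pi,\alpha)$.

**Step 5: large $\alpha$.** Put
$$\vartheta=\mathbb E\Big[s_0\delta_0+\sum_{l\ge1}s_l\delta_{u_l}\Big],\qquad \Psi=\int\psi\otimes\psi\,d\vartheta .$$
The operator $\Psi$ is trace class. By (2), $\mathcal R-\mathbb E\Delta=\mathbb E\int v_\Lambda\,d\vartheta$.

Replacing $V$ and every $W_i$ in (3) by $\sigma^2+H$ gives a measure $\Lambda^-\le\Lambda$. By the law of large numbers for Poisson processes, $\Lambda^-/\alpha\to\vartheta/(\sigma^2+H)$ in probability. For fixed $L\le\alpha$ we have $v_\Lambda\le v_{L\Lambda^-/\alpha}$. Therefore
$$0\le\limsup_{\alpha\to\infty}(\mathcal R-\mathbb E\Delta)\le\operatorname{tr}\Big[\Psi\Big(I+\frac{L\Psi}{\sigma^2+H}\Big)^{-1}\Big].$$
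The right side tends to zero as $L\to\infty$. ∎
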